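# Finite Termination versus Fast Termination in Discretized Successive Convex Relaxation Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known iteration bounds for discretized successive convex relaxation require a very fine net of directions. We ask how slow these methods can be on coarser nets that still guarantee termination. The direction set is fixed throughout a run, and all our results hold for both the SDP and the LP based method.

If the initial set has interior, then a well-separated set of $m$ directions needs only $m$ times polynomially many iterations to reach the limit of the same method on slightly relaxed data. The exponent of $m$ is optimal. For small $\delta$ and $n\ge4$, there are inputs in $\mathbb R^n$ on which every $\delta$-net terminates, but every $(\delta/2)$-separated set needs $(c/\delta)^{n-3}$ iterations, where $c>0$ is absolute.

For an absolute constant $b$ and every fixed $A\ge b$, we also construct inputs of polynomial size on which every $n^{-b}$-net terminates, but every $n^{-A}$-separated set needs $2^{\Omega(n)}$ iterations. Finally, the largest mesh that guarantees termination is PSPACE-hard to approximate within any fixed power of $n$.

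**Keywords:** non-convex quadratic optimization, convex relaxation, discretization, computational complexity, lower bounds, lift-and-project methods

**AMS Subject Classification:** 90C26, 90C22, 90C05, 52A27, 68Q17

## 1 Introduction

Let $C_0\subset\mathbb R^n$ be compact and convex, and let $\mathcal P_F$ be a finite set of quadratic functions. Many hard optimization problems amount to approximating the convex hull of $F:=F(0)$, where
$$F(\epsilon):=\{x\in C_0:\ p(x)\le\epsilon\ \text{ for all }p\in\mathcal P_F\}.$$
Kojima and Tunçel [8] extended the procedures of Lovász and Schrijver [10] to this setting. Their methods generate convex sets $C_0\supseteq C_1\supseteq\cdots$ that shrink to $\mathrm{c.hull}(F)$. They then showed [9] that, for a prescribed accuracy, it is enough to evaluate the support function of each $C_k$ on a sufficiently fine finite net of directions.

Kojima and Takeda [7] bounded the number of iterations needed to reach $C_k\subseteq\mathrm{c.hull}(F(\epsilon))$ when all directions are used. Tunçel and Xu [12] carried this bound over to nets. In the notation given below, suppose that $\mathrm{diam}(F)>0$ and $0<\epsilon\le\nu_{\rm lip}\,\mathrm{diam}(C_0)/2$. Their result, with their scaling undone, is that for some $\delta^*>0$ a $\delta^*$-net needs
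$$O\left(\frac{n^2\nu_{\rm lip}^2\nu_{\rm nl}^2\,\mathrm{diam}(C_0)^6}{\epsilon^4}\ \ln\frac{8\nu_{\rm lip}\,\mathrm{diam}(C_0)^2}{\epsilon\ \mathrm{diam}(F)}\right)\tag{1}$$
iterations. They close by observing that the proof of finiteness and the proof of (1) demand about the same mesh.

That observation compares two proofs. We ask whether it also describes the algorithms. *If every $\delta$-net reaches the desired accuracy on a given input, must the nets of mesh $\delta/2$, or $\delta/n^{100}$, reach it quickly?*

They need not. Between the meshes that can fail and the meshes to which (1) applies, there may be a wide range in which every net terminates and every well-separated net takes exponentially long. When termination holds with a margin polynomial in $\delta$, we show that the worst-case exponent of $1/\delta$ is $n\pm O(1)$. We also show that locating the upper end of this range is PSPACE-hard, even when $\mathrm{c.hull}(F)$ is the convex hull of a short explicit list of points.

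We know of no earlier iteration bounds for this range, but related phenomena occur elsewhere. The limit of bound propagation for continuous linear constraints can be found by linear programming [2], while the integer version is NP-complete [4]. In proof complexity, restricting the width or size of a proof can push another resource beyond its unrestricted worst case [3, 11, 5]. Our lower bounds are a geometric analogue of these trade-offs, with different proofs. The only hardness result we use is that of Gopalan, Kolaitis, Maneva and Papadimitriou [6].

Our notation is mostly that of [12].

- $\mathcal S^n$ is the space of symmetric matrices, and $\|\cdot\|$ is the Euclidean or operator norm.
- $B$ is the closed unit ball, $\bar D$ is the unit sphere, and $D_1:=\{\pm e_1,\dots,\pm e_n\}$.
- $\alpha(C,d):=\max\{d^Tx:x\in C\}$.
- For $p(x)=p_0+2q^Tx+x^TQx$, we put $\hat p(x,X):=p_0+2q^Tx+Q\bullet X$.
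- $\mathcal K:=\{(x,X)\in\mathbb R^n\times\mathcal S^n:\ \hat p(x,X)\le0\text{ for all }p\in\mathcal P_F\}$.
- $\nu_{\rm lip}$ is the largest Lipschitz constant on $C_0$, and $\nu_{\rm nl}$ the largest value of $\sum_{i,j}|Q_{ij}|$, among the functions in $\mathcal P_F$.

A *direction set* $D$ (called $D_2$ in [12]) is a finite subset of $\bar D$ that spans $\mathbb R^n$. It is a *$\delta$-net* if every unit vector is within distance $\delta$ of $D$. It is *$\sigma$-separated* if its elements are pairwise at distance at least $\sigma$. We always take $\delta,\sigma\in(0,1]$. Every $\sigma$-separated set extends to a $\sigma$-separated $\sigma$-net.

Write $\Sigma:=X-xx^T$. The linearized rank-two inequalities for a compact set $C$ are
$$\bigl(\alpha(C_0,g)-g^Tx\bigr)\bigl(\alpha(C,d)-d^Tx\bigr)+g^T\Sigma d\ \ge\ 0\qquad(g\in D_1,\ d\in D).\tag{2}$$

**Algorithm 1** (SDP based). Put $C_{k+1}:=T(C_k)$ for $k\ge0$, where $T(\emptyset):=\emptyset$ and otherwise
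$$T(C):=\{x\in C_0:\ \exists X\text{ such that }(x,X)\in\mathcal K,\ \Sigma\succeq0\text{ and (2) holds}\}.$$

**Algorithm 2** (LP based). Proceed as in Algorithm 1, without the condition $\Sigma\succeq0$.

The inequalities (2) are affine in $(x,X)$ and bound $\Sigma$, so the iterates are compact and convex. The map $T$ is monotone, and hence $\mathrm{c.hull}(F)\subseteq C_{k+1}\subseteq C_k$. In particular, the linear supporting inequalities for $C_k$ that also appear in [12] are redundant. Enlarging $D$ can only shrink the iterates. For either algorithm, define
$$C_\infty:=\bigcap_kC_k,\qquad k(D):=\inf\{k:\ C_k\subseteq\mathrm{c.hull}(F(\epsilon))\},$$
$$\delta_{\rm cr}:=\sup\{\delta:\ k(D)<\infty\text{ for every }\delta\text{-net }D\}.$$
We say that $D$ *terminates* if $k(D)<\infty$. Our $\delta_{\rm cr}$ is a property of the input and the algorithm, whereas in [12] this symbol denotes the mesh supplied by the proof in [9].

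Section 2 gives an upper bound that does not require a fine net. Section 3 contains the two lemmas behind the lower bounds. In Section 4, we use them to show that the upper bound has the right exponent. In Section 5, we apply them to inputs of polynomial size and prove the hardness of approximating $\delta_{\rm cr}$. Every statement applies to both algorithms.

## 2 Complexity analysis for arbitrary direction sets

A coarse direction set need not lead to $\mathrm{c.hull}(F)$, so we compare its iterates with a relaxed version of its own limit. For $\eta\in(0,1]$, a superscript $\eta$ will refer to the input $(C_0+\eta B,\ \{p-\eta:p\in\mathcal P_F\})$, with the same $D$.

**Definition 2.1** *The set $D$ succeeds with margin $\eta$ if $C_0\cap C^\eta_\infty\subseteq\mathrm{c.hull}(F(\epsilon))$.*

In this section, $C_0$ has nonempty interior, and
$$\Delta:=\max\{1,\mathrm{diam}(C_0)\},\qquad\nu:=\max\{1,\nu_{\rm lip},\nu_{\rm nl}\}.$$

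**Proposition 2.1** *Let $D$ be $\sigma$-separated and let $C_{k+1}\ne\emptyset$. Suppose that*
$$\alpha(C_k,d)-\alpha(C_{k+1},d)\le\theta:=\frac{\eta^2\sigma^2}{64\sqrt n\,\nu\Delta}\qquad\text{for all }d\in D.$$
*Then $C_{k+2}\subseteq C^\eta_\infty$.*

**Proof.** Let $s:=\eta/(4\nu)$. For $d\in D$, let $x_d$ maximize $d^Tx$ over $C_{k+1}$, and let $\Sigma_d$ certify that $x_d\in T(C_k)$. Define
$$y_d:=x_d+sd,\qquad\Sigma'_d:=(I-dd^T)\Sigma_d(I-dd^T),\qquad S:=\{y_d:d\in D\}.$$
We claim that $\Sigma'_d$ certifies $y_d\in T^\eta(S)$.

The inequalities (2) for the direction $d$ give $\|\Sigma_dd\|\le\sqrt n\,\Delta\theta$. Therefore
$$E:=\Sigma_d-\Sigma_d'=dd^T\Sigma_d+(I-dd^T)\Sigma_ddd^T$$
satisfies $\|E\|\le2\sqrt n\,\Delta\theta=\eta s\sigma^2/8$. We have $y_d\in C_0+\eta B$, and $\Sigma'_d\succeq0$ whenever $\Sigma_d\succeq0$. Since $C_0$ has interior, $\|\nabla p\|\le\nu$ on $C_0$ for every $p\in\mathcal P_F$. Thus
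$$p(y_d)+Q\bullet\Sigma'_d\ \le\ p(x_d)+Q\bullet\Sigma_d+\nu(s+s^2+\|E\|)\ \le\ \eta .$$

It remains to check (2), for the relaxed input and the set $S$, in each direction $u\in D$. If $u=d$, both factors are nonnegative and $\Sigma'_dd=0$. If $u\ne d$, then $1-u^Td\ge\sigma^2/2$, and so
$$\alpha(S,u)-u^Ty_d\ \ge\ u^T(y_u-y_d)\ \ge\ \alpha(C_k,u)-u^Tx_d-\theta+s\sigma^2/2.$$
Compare this with the inequality satisfied by $(x_d,\Sigma_d)$, whose two factors are nonnegative. The first factor has grown by at least $\eta-s\ge\eta/2$, and the second by at least $s\sigma^2/4$. Their product has therefore grown by at least $\|E\|$. This proves the claim.

So $S\subseteq T^\eta(S)$, and induction gives $S\subseteq C_j^\eta$ for all $j$. It follows that $\alpha(C_{k+1},d)\le\alpha(C^\eta_j,d)$ for $d\in D$. Any certificate for $x\in T(C_{k+1})$ is then also a certificate for $x\in T^\eta(C_j^\eta)$, because both factors in (2) are nonnegative and can only increase. □

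**Theorem 2.1** *Assume that $C_0$ has nonempty interior and that $D$ is $\sigma$-separated. Then*
$$C_k\subseteq C_\infty^\eta\qquad\text{for all }\ k\ \ge\ 2+\frac{64\sqrt n\,\nu\Delta^2}{\eta^2\sigma^2}\,|D|.$$

**Proof.** Let $M:=\lceil|D|\Delta/\theta\rceil$. We may assume that $C_M\neq\emptyset$. The sum $\sum_{d\in D}\alpha(C_k,d)$ decreases by at most $|D|\Delta$ during the first $M$ iterations. In one of them it decreases by at most $\theta$, and hence so does each term. Proposition 2.1 gives $C_{M+1}\subseteq C^\eta_\infty$. □

In particular, a direction set that succeeds with a positive margin terminates.

**Corollary 2.1** *Assume that $C_0$ has nonempty interior and that every $\delta$-net succeeds with margin $\eta$. Then every $(\delta/2)$-net $D$ satisfies*
$$k(D)\ \le\ 3+\frac{256\sqrt n\,\nu\Delta^2}{\eta^2\delta^2}\left(\frac5\delta\right)^n .$$

**Proof.** A maximal $(\delta/2)$-separated subset of $D$ is a $\delta$-net. By comparison of volumes, it has at most $(5/\delta)^n$ elements. Apply Theorem 2.1 to this subset. □

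## 3 Two technical results for the lower bounds

Call $(x,X)$ *stationary for* $d\in\bar D$ if $(X-xx^T)d=0$. If such an $x$ belongs to $C_k$, then the inequalities (2) in the direction $d$ cannot remove it. Some other direction must do so.

Our inputs will have, for each $d$, a stationary pair with $x$ close to $d$. This point survives until a neighboring direction has made progress. Progress therefore spreads one step at a time along the part of the sphere that lies outside the convex hull, and we shall make that part long and thin.

Throughout this section, $K\subseteq\mathrm{c.hull}(F)$ is nonempty, compact and convex. We put $h:=\alpha(K,\cdot)$ and $\alpha_\infty:=\alpha(C_\infty,\cdot)$. The first lemma shows that progress does spread.

**Lemma 3.1** *Let $D$ be a $\delta$-net, let $\mathcal K$ be bounded, and let $\gamma>0$. Assume the following.*

*(a) If $(x,X)\in\mathcal K$ is stationary for $d\in\bar D$, then $d^Tx\le h(d)+\gamma$ or $|d^Tx-1|\le\gamma$.*

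*(b) Each of $h$ and $\alpha_\infty$ changes by at most $\gamma$ between unit vectors at distance at most $\delta$.*

*Then $\alpha_\infty\le\max\{h,1\}+3\gamma$ on $\bar D$. Moreover, let $\Gamma\subseteq\bar D$ be connected, with $h<1-5\gamma$ on $\Gamma$. If $\alpha_\infty\le h+3\gamma$ at one point of $\Gamma$, then this holds on all of $\Gamma$.*

**Proof.** Let $d\in D$, and let $x\in C_\infty$ satisfy $d^Tx=\alpha_\infty(d)$. For each $k$, take $X_k$ certifying $x\in T(C_k)$, and let $X$ be a limit point of this sequence. By compactness, $\alpha(C_k,d)\to d^Tx$. So (2) gives $g^T(X-xx^T)d\ge0$ for all $g\in D_1$, which means that $(x,X)$ is stationary for $d$.

By (a) and (b), every $u\in\bar D$ now satisfies
$$\alpha_\infty(u)\le h(u)+3\gamma\qquad\text{or}\qquad|\alpha_\infty(u)-1|\le2\gamma .$$
This proves the first assertion. On $\Gamma$, the two alternatives define disjoint relatively closed sets, which proves the second. □

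To verify (a), we shall put $\beta:=d^Tx$ and use the affine function
$$\phi(y,Y):=\beta^2-2\beta\,d^Ty+d^TYd.\tag{3}$$
It vanishes at the stationary pair $(x,X)$, and $\phi(v,vv^T)=(\beta-d^Tv)^2$.

The second lemma limits the speed at which progress spreads. For unit vectors $u$ and $d$, write
$$u\to d\qquad\text{if}\qquad u^Td>h(u)-\sigma^2/2 .$$
Note that $u\to d$ implies $h(u)<1+\sigma^2/2$. Given $d_0\in\bar D$, let $U_k$ be the set of unit vectors reachable from $d_0$ by at most $k$ arrows.

**Lemma 3.2** *Let $\mathcal P_F$ consist of a family $\mathcal P$ and a positive multiple of $d_0^Tx-h(d_0)$. Let $C_0\supseteq RB$ with $R\ge3$. Suppose that each $d\in\bar D$ has a stationary pair $(x_d,X_d)$ such that $\hat p(x_d,X_d)\le0$ for all $p\in\mathcal P$, and*
$$\|x_d-d\|\le\frac{\sigma^2}8,\qquad0\preceq\Sigma_d:=X_d-x_dx_d^T\preceq\frac{(R-2)\sigma^2}4\,I.$$
*If $D$ is $\sigma$-separated, then $x_d\in C_k$ for all $k$ and all $d\in D\setminus U_k$.*

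**Proof.** The case $k=0$ is clear. Assume the statement for $k$, and let $d\in D\setminus U_{k+1}$. For $u\in U_k$ we have $u\not\to d$, so
$$\alpha(C_k,u)-u^Tx_d\ \ge\ h(u)-u^Tx_d\ \ge\ \sigma^2/2-\sigma^2/8 .$$
Taking $u=d_0$ shows that $(x_d,X_d)\in\mathcal K$. For $u\in D\setminus U_k$ with $u\neq d$, the induction hypothesis gives
$$\alpha(C_k,u)-u^Tx_d\ \ge\ u^T(x_u-x_d)\ \ge\ 1-u^Td-\sigma^2/4\ \ge\ \sigma^2/4 .$$
Thus, in each direction $u\in D\setminus\{d\}$, the product in (2) is at least $(R-2)\sigma^2/4\ge\|\Sigma_d\|$. In the direction $d$, (2) holds because $x_d\in C_k$ and $\Sigma_dd=0$. □

## 4 Lower bounds in terms of the mesh

We first need a long path on the sphere that stays away from itself. We use the standard fact that the unit vectors within distance $r\le1$ of a given one have normalized measure at most $r^{n-1}$.

We also use the Lovász Local Lemma (see [1]). Suppose that each of finitely many events has probability at most $P$ and is mutually independent of all but at most $L-1$ of the others. If $ePL\le1$, then with positive probability none of the events occurs.

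**Lemma 4.1** *Let $n\ge4$, $0<r\le1/2$ and $N:=\lfloor(2r)^{3-n}/3200\rfloor$. There are $u_0,\dots,u_N\in\bar D$ and arcs $\Gamma_i\subset\bar D$ joining $u_{i-1}$ to $u_i$, such that $\mathrm{dist}(\Gamma_i,\Gamma_j)>r$ whenever $|i-j|\ge2$.*

**Proof.** Choose the $u_i$ independently and uniformly, and join consecutive points by shortest arcs. On the great circle containing $\Gamma_i$, mark $\lceil2\pi/r\rceil\le7/r$ equally spaced points, starting at $u_{i-1}$. By rotation invariance, each marked point is uniformly distributed.

If $|i-j|\ge2$, the two circles are independent. If also $\mathrm{dist}(\Gamma_i,\Gamma_j)\le r$, then a marked point of one circle is within $2r$ of a marked point of the other. This has probability at most $(7/r)^2(2r)^{n-1}=196(2r)^{n-3}$. Each such event shares a random vector with at most $6N$ events, itself included. Since $1176e<3200$, the Local Lemma applies. □

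Let $n\ge4$ and $0<\sigma\le\delta\le10^{-7}$. Define
$$w:=80\delta,\quad t:=w^2,\quad\gamma:=\frac t{20},\quad s:=\frac{\sigma^4}{16},\quad\epsilon:=\frac s{96},\quad\tau:=\frac{s\gamma^2}5,\quad\eta:=\frac\tau2 .$$
Apply Lemma 4.1 with $r:=6w$. Put $\Gamma:=\bigcup_i\Gamma_i$, $d_0:=u_0$ and
$$K:=\{x:\ \|x\|\le1+t,\quad u^Tx\le1-t\ \text{ for all }u\in\Gamma\}.$$
Then $(1-t)B\subseteq K$, and $h=1-t$ on $\Gamma$.

Give $\mathbb R^n\times\mathcal S^n$ the norm $\max\{\|x\|,\|X\|\}$. Let $\mathcal K_0$ be the convex hull of the following three compact families:

1. $(v,\ vv^T)$ for $v\in K$;
2. $(v,\ vv^T+\epsilon I)$ for $v\in K+(t/4)B$;
3. $(u,\ uu^T+s(I-uu^T))$ for $u\in\bar D$.

There is a finite family $\mathcal P$ of quadratic functions such that each $\hat p$ is 1-Lipschitz and nonpositive on $\mathcal K_0$, and
$$\max_{p\in\mathcal P}\hat p(Z)>\tfrac12\,\mathrm{dist}(Z,\mathcal K_0)\qquad\text{whenever }\mathrm{dist}(Z,\mathcal K_0)\ge\tau.\tag{4}$$
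Indeed, for each $Z$ at distance exactly $\tau$, separation gives such an affine function with value $\tau$ at $Z$. By compactness, finitely many of these functions give (4) at distance $\tau$. For a more distant $Z$, apply this case to the point at distance $\tau$ on a shortest segment from $\mathcal K_0$ to $Z$.

Our input is $C_0:=3B$ and $\mathcal P_F:=\mathcal P\cup\{d_0^Tx-h(d_0)\}$. It satisfies $K\subseteq F$ and $\nu_{\rm lip}\le6$. It also satisfies $\nu_{\rm nl}\le n$, because a matrix of signs has norm at most $n$.

**Proposition 4.1** *On this input, every $\delta$-net succeeds with margin $\eta$.*

**Proof.** We apply Lemma 3.1 to the relaxed input. By (4), every $(x,X)\in\mathcal K^\eta$ is within $\tau$ of $\mathcal K_0$. In particular, $\mathcal K^\eta$ is bounded and $\|x\|\le1+2t$.

Suppose that a stationary pair violates (a), so that $\beta>h(d)+\gamma$ and $|\beta-1|>\gamma$. The function $\phi$ in (3) exceeds $\gamma^2$ on the first family and is at least $\epsilon$ on the second. On the third it equals
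$$(1-s)(\beta-d^Tu)^2+s(\beta^2-2\beta\,d^Tu+1)\ \ge\ s(\beta-1)^2 .$$
Hence $\phi>s\gamma^2=5\tau$ on $\mathcal K_0$. But $\phi$ is 5-Lipschitz and vanishes at $(x,X)$, a contradiction.

For (b), let $C$ be $K$ or $C_\infty^\eta$, so that $(1-t)B\subseteq C\subseteq(1+2t)B$. A maximizer $x$ of $d^Tx$ over $C$ has a component orthogonal to $d$ of length at most $\sqrt{(1+2t)^2-(1-t)^2}\le3w$. So, for a unit vector $u$ with $\|u-d\|\le\delta$,
$$\alpha(C,d)-\alpha(C,u)\ \le\ (d-u)^Tx\ \le\ \delta^2+3w\delta\ \le\ \gamma .$$

On $\Gamma$ we have $h<1-5\gamma$, and the linear constraint gives $\alpha(C^\eta_\infty,d_0)\le h(d_0)+\eta$. Since $\eta\le3\gamma$, Lemma 3.1 shows that each $x\in C^\eta_\infty$ satisfies $\|x\|\le1+t+3\gamma$ and $u^Tx\le1-t+3\gamma$ for all $u\in\Gamma$. Therefore
$$C_\infty^\eta\ \subseteq\ \Bigl(1+\frac{3\gamma}{1-t}\Bigr)K\ \subseteq\ K+\frac t4B .$$
For $x\in C^\eta_\infty$, the pair $(x,xx^T)$ is thus within $\epsilon$ of the second family, so $p(x)\le\epsilon$ for all $p\in\mathcal P$. The linear constraint is violated by at most $\eta\le\epsilon$. Hence $C_\infty^\eta\subseteq F(\epsilon)$. □

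**Proposition 4.2** *On this input, every $\sigma$-separated $D$ has $k(D)\ge N-1$.*

**Proof.** Let $x\in F(\epsilon)$. By (4), some $(y,Y)\in\mathcal K_0$ is within $2\epsilon$ of $(x,xx^T)$. Write $(y,Y)$ as a convex combination of members of the three families, and let $\lambda$ be the total weight of the third. Then $\mathrm{tr}(Y-yy^T)\ge\lambda s(n-1)$, so
$$\lambda s/2\ \le\ \|Y-yy^T\|\ \le\ 2\epsilon(1+\|x\|+\|y\|)\ \le\ 12\epsilon .$$
Thus $\lambda\le1/4$, and
$$u_N^Tx\ \le\ (1-\lambda)(1-3t/4)+\lambda+2\epsilon\ \le\ 1-t/2 .$$

By enlarging $D$, we may assume that it is a $\delta$-net. Choose $d\in D$ with $\|d-u_N\|\le\delta$. Then $u_N^Td>1-t/2$, so $d\notin\mathrm{c.hull}(F(\epsilon))$. The third family satisfies the assumptions of Lemma 3.2 with $R=3$ and $x_d=d$. It therefore suffices to show that any chain $d_0\to d_1\to\cdots\to d_k=d$ has $k\ge N-1$.

For $0<i<k$, we have $h(d_i)<1+t$, so $(1+t)d_i\notin K$. Hence some $z_i\in\Gamma$ satisfies $z_i^Td_i>(1-t)/(1+t)\ge1-2t$, which gives $\|z_i-d_i\|<2w$. Put $z_0:=u_0$ and $z_k:=u_N$. (Here $k\ge1$, since $N\geq 3$ and so $\|u_0-u_N\|>6w$.)

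Each arrow gives $d_i^Td_{i+1}>1-2t$, and so $\|d_i-d_{i+1}\|<2w$. Consequently $\|z_i-z_{i+1}\|<6w$. By Lemma 4.1, the indices of the arcs containing $z_i$ and $z_{i+1}$ differ by at most one. Since $z_0\in\Gamma_1$ and $z_k\in\Gamma_N$, we obtain $k\ge N-1$. □

**Theorem 4.1** *Let $n\ge4$ and $0<\sigma\le\delta\le c:=10^{-7}$. There is an input with*
$$C_0=3B,\qquad\mathrm{diam}(F)\ge1,\qquad\nu_{\rm lip}\le6,\qquad\nu_{\rm nl}\le n,\qquad\epsilon=\sigma^4/1536$$
*on which*

*(i) every $\delta$-net terminates, and succeeds with margin $640\sigma^4\delta^4$;*

*(ii) every $\sigma$-separated $D$ has $k(D)\ge(c/\delta)^{n-3}$.*

**Proof.** Part (i) follows from Proposition 4.1 and Theorem 2.1. Part (ii) follows from Proposition 4.2, because
$$N-1\ \ge\ \frac{(960\delta)^{3-n}}{3200}-2\ \ge\ 3(c/\delta)^{n-3}-2\ \ge\ (c/\delta)^{n-3}.\qquad\square$$

For fixed $\sigma\le\delta<c$, the bound (1) for very fine nets is $O(n^4)$ on these inputs, while the bound in (ii) is exponential.

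Now take $\sigma=\delta/2$, and let $D$ be a $\sigma$-separated $\sigma$-net. Together with Corollary 2.1, we get
$$(c/\delta)^{n-3}\ \le\ k(D)\ \le\ O\bigl(n^{3/2}(5/\delta)^{n+18}\bigr).$$
Also $|D|\le(5/\delta)^n$. Fixing a small $\delta$ and letting $n$ grow shows that $|D|$ in Theorem 2.1 cannot be replaced by $|D|^{1-\kappa}$ for any $\kappa>0$. This remains true if we allow an arbitrary fixed polynomial in $n,\nu,\Delta,1/\eta,1/\sigma$ as a factor.

For $\sigma$-separated $\delta$-nets, part (ii) also holds for the stronger methods that add all products of two supporting functions of $C_k$ with directions in $D$. In the proof of Lemma 3.2, such a product is at least $\sigma^4/16=\|\Sigma_d\|$ unless one of its directions is $d$. In that case the term containing $\Sigma_d$ vanishes.

## 5 Lower bounds for inputs of polynomial size

The family $\mathcal P$ of Section 4 can be very large. We now encode the path by a Boolean formula instead. We identify truth values with $\pm1$. The *solution graph* $G(\psi)$ of a CNF formula $\psi$ has the satisfying assignments as its vertices. Two of them are adjacent if they differ in exactly one coordinate.

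Let $\psi$ have $n_0$ variables and $m_0$ clauses of at most four literals, and let a solution $y^0$ be given. Adding unconstrained variables multiplies $G(\psi)$ by a cube. This neither changes connectedness nor decreases distances.

We first add two such variables. Each clause with one or two literals is replaced by the four clauses obtained by appending these variables with all signs. We may then assume that there are $m\le4m_0$ clauses, and that clause $i$ contains $\omega_i\in\{3,4\}$ distinct variables.

Next we add *spare* variables, which occur in no clause. We add enough of them that the total number of variables is $n=\ell^2+1$ for an integer $\ell\ge2$, and that there are $m+n$ distinct pairs $J_1,\dots,J_{m+n}$ of spare indices. This is possible with $n=O(n_0+\sqrt{m_0})$. We extend $y^0$ arbitrarily.

Let $a_i\in\{0,\pm1\}^n$ be the partial assignment that falsifies clause $i$. Define
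$$\rho:=\ell-\frac1{8\ell},\qquad v_i:=\frac{\rho}{8\omega_i-14}\Bigl(8a_i+\sum_{j\in J_i}e_j\Bigr),$$
$$K:=\mathrm{c.hull}\{\pm\rho e_1,\dots,\pm\rho e_n,v_1,\dots,v_m\}.$$
Then $n-5/4\le\rho^2\le n-1$ and $\frac12B\subseteq K\subseteq2\sqrt nB$. The polytope
$$\Lambda:=\{y:h(y)\le\rho\}=\Bigl\{y\in[-1,1]^n:\ 8a_i^Ty+\sum_{j\in J_i}y_j\le8\omega_i-14\ \text{ for }i\le m\Bigr\}$$
contains every solution of $\psi$, and $h(y)=\rho$ at each solution $y$. We use the convention $\mathrm{sgn}(0)=1$.

**Lemma 5.1**

*(i) If $y\in\Lambda$ and $\|y\|^2>n-3/2$, then $\mathrm{sgn}(y)$ is a solution.*

*(ii) If $G(\psi)$ is connected and $0<t\le1/(8n)$, then $\{d\in\bar D:h(d)\le1-t\}$ is connected.*

**Proof.** If $\mathrm{sgn}(y)$ falsifies clause $i$, then the sum of $|y_j|$ over that clause equals $a_i^Ty\le\omega_i-3/2$. Hence $\|y\|^2\le n-3/2$. This proves (i).

The set in (ii) is the radial projection of $W:=\{y\in\Lambda:\|y\|\ge\rho/(1-t)\}$. Each $y\in W$ is joined within $W$ to the solution $\mathrm{sgn}(y)$ by a segment, since no $|y_j|$ decreases along it. The segment between two adjacent solutions also lies in $W$, since the norm on it is at least $\ell\ge\rho/(1-t)$. So $W$ is connected. □

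We now describe the constraints. They depend on an integer $N\ge n$, to be chosen below, and on a rational $\sigma\le1/n$. Put
$$\zeta:=\frac{\sigma^2}{32nN},\qquad R:=2+\frac8{\sigma^2},\qquad C_0:=[-R,R]^n .$$
For $j\le n$, let $E_j\in\mathcal S^n$ have ones in the two off-diagonal positions indexed by $J_{m+j}$, and zeros elsewhere. Consider the equations
$$X=\lambda_0I+\sum_{i=1}^m\lambda_iv_iv_i^T+\rho^2\,\mathrm{Diag}(\mu)+\sum_{j=1}^n\xi_jE_j,\qquad\sum_{i=0}^m\lambda_i+\sum_{j=1}^n\mu_j=1.\tag{5}$$
The entries of $X$ indexed by the pairs $J_i$ determine $\lambda_1,\dots,\lambda_m$ and $\xi$. The trace of $X$ and the last equation then determine $\lambda_0$, whose coefficient is $n-\rho^2\ge1$. Finally, the diagonal determines $\mu$.

In this way we regard $\lambda,\mu,\xi$ as affine functions of $X$, defined on all of $\mathcal S^n$. Put $z:=x-\sum_{i=1}^m\lambda_iv_i$. We impose (5) and, for all $i$ and $j$,
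$$\lambda_i\ge0,\qquad\mu_j\ge0,\qquad|z_j|\le\rho\mu_j+2\lambda_0,\tag{6}$$
$$\xi_j\ge0,\qquad\sum_j\xi_j\le\zeta(1+1/N)\lambda_0,\tag{7}$$
$$\zeta\bigl(2r(|z_j|-\rho\mu_j)-r^2\lambda_0\bigr)\le\xi_j\qquad(r=0,\tfrac1N,\tfrac2N,\dots,2).\tag{8}$$
Conditions (7) and (8) are the separable polyhedral approximation of a second-order cone (see [13]). Its auxiliary variables are stored in otherwise unused entries of $X$.

The system (5)–(8) amounts to $O(n^2+nN)$ rational affine inequalities in $(x,X)$. Let $\mathcal P$ consist of the quadratic functions obtained by substituting $X=xx^T$, and let
$$\mathcal P_F:=\mathcal P\cup\{(y^0)^Tx-\rho\},\qquad d_0:=y^0/\sqrt n .$$
All coefficients are bounded in absolute value by a polynomial in $n$ that does not depend on $N$ or $\sigma$.

**Lemma 5.2** *We have $\mathrm{c.hull}(F)=K$. There is a fixed power $M$ of $n$, independent of $N$ and $\sigma$, such that for $\zeta\le\epsilon\le1$,*
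$$K+(\epsilon/M)B\ \subseteq\ \mathrm{c.hull}(F(\epsilon))\ \subseteq\ K+M\epsilon B .$$

**Proof.** The points $v_i$ and $\pm\rho e_j$ belong to $F$: take $\lambda_i=1$ or $\mu_j=1$, and all other variables zero. Conversely, if $x\in F$, then (5)–(7) give $xx^T\succeq(1-2\zeta)\lambda_0I$. So $\lambda_0=0$, and (6) gives $x\in K$.

The functions in $\mathcal P_F$ have Lipschitz constants $n^{O(1)}$ on $K+B\subseteq C_0$. This gives the first inclusion.

For the second, let $x\in F(\epsilon)$. The numbers $\lambda_i,\mu_j$ are at least $-\epsilon$ and sum to one, so they are bounded by $n^{O(1)}$. By (7), $|\xi_j|\le n^{O(1)}\epsilon$. The matrix equation in (5) holds entrywise up to $\epsilon$. Evaluating its quadratic forms at a unit vector orthogonal to $x$ gives $|\lambda_0|\le n^{O(1)}\epsilon$. Finally, for $d\in\bar D$, (6) gives
$$d^Tx\ \le\ \sum_{i=1}^m\lambda_i\,d^Tv_i+\sum_{j=1}^n|d_j|\,(\rho\mu_j+2\lambda_0+\epsilon)\ \le\ h(d)+n^{O(1)}\epsilon.\qquad\square$$

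We fix
$$\epsilon:=\frac1{8nM},\qquad\gamma:=\frac\epsilon{10M},\qquad N:=\frac{5n}{\gamma^2}.$$
Let $b$ be an absolute integer constant such that $n^{-b}\le\gamma/(2n)$, and assume from now on that $\sigma\le n^{-b}$. The input can be computed in time polynomial in the encoding lengths of $\psi$ and $\sigma$. Its measures satisfy
$$|\mathcal P_F|,\ \nu_{\rm nl},\ 1/\epsilon\le n^{O(1)},\qquad\nu_{\rm lip},\ \mathrm{diam}(C_0)\le n^{O(1)}/\sigma^2,\qquad\mathrm{diam}(F)\ge1.\tag{9}$$

**Proposition 5.1** *If $G(\psi)$ is connected, then every $n^{-b}$-net terminates.*

**Proof.** Let $(x,X)\in\mathcal K$. By (6), we can write $z=\rho\mu'+\lambda_0u$, where
$$|\mu'_j|\le\mu_j,\qquad|u_j|\le2,\qquad\lambda_0|u_j|=\max\{|z_j|-\rho\mu_j,\,0\},$$
and $u:=0$ if $\lambda_0=0$. We have $\zeta\lambda_0(u_j^2-N^{-2})\le\xi_j$. This is trivial if $u_j=0$, and otherwise follows from (8) with $r$ within $1/N$ of $|u_j|$. Summing over $j$ and using (7) gives $\|u\|^2\le1+2/N$, so $\|u\|\le1+1/N$.

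Thus $(x,\ X-\sum_j\xi_jE_j)$ is a convex combination of $(u,I)$ and of pairs $(v,vv^T)$ with $v\in K$. Here the points $\pm\rho e_j$ receive the weights $(\mu_j\pm\mu_j')/2$. Also $\|\sum_j\xi_jE_j\|\le2\zeta$. In particular, $\mathcal K$ is bounded and $\|x\|\le2\sqrt n$. So $h$ and $\alpha_\infty$ are $2\sqrt n$-Lipschitz, which gives condition (b) of Lemma 3.1.

If a stationary pair violated condition (a), then (3) would give $\phi(v,vv^T)>\gamma^2$ for $v\in K$, and $\phi(u,I)\ge(\beta-1)^2-2\beta/N$. We would obtain the contradiction
$$0=\phi(x,X)>\gamma^2-4\sqrt n/N-2\zeta\ge0 .$$

By Lemma 5.1, the set $\Gamma:=\{d\in\bar D:h(d)\le1-6\gamma\}$ is connected. It contains $d_0$, where $\alpha_\infty\le h$. Lemma 3.1 now gives $\alpha_\infty\le h+3\gamma$ on $\Gamma$, and $\alpha_\infty\le h+9\gamma$ on the rest of the sphere. By Lemma 5.2, $C_\infty$ lies in the interior of $\mathrm{c.hull}(F(\epsilon))$. By compactness, so does some $C_k$. □

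**Proposition 5.2** *Let $D$ be $\sigma$-separated and let $y^*$ be a solution. Then $k(D)$ is at least the distance from $y^0$ to $y^*$ in $G(\psi)$. In particular, $k(D)=\infty$ if $G(\psi)$ is disconnected.*

**Proof.** We first verify the assumptions of Lemma 3.2. For $d\in\bar D$, put
$$\xi_j:=\zeta\Bigl(d_j^2+\frac1{nN}\Bigr),\qquad X_d:=I+\sum_j\xi_jE_j,\qquad x_d:=\frac{X_dd}{\sqrt{d^TX_dd}} .$$
We have $\|X_d-I\|\le2\zeta$, and hence $\|x_d-d\|\le4\zeta\le\sigma^2/8$. The pair is stationary for $d$, and the Cauchy–Schwarz inequality gives $0\preceq\Sigma_d\preceq X_d\preceq2I$.

Conditions (5)–(7) hold with $\lambda_0=1$ and all other weights zero. Condition (8) holds because
$$2r|(x_d)_j|-r^2\ \le\ (x_d)_j^2\ \le\ d_j^2+9\zeta\ \le\ \xi_j/\zeta .$$

By enlarging $D$, we may assume that it is a $\sigma$-net. Let $u:=y^*/\sqrt n$, so that $h(u)=\rho/\sqrt n\le1-1/(2n)$. Choose $d\in D$ within $\sigma$ of $u$. Then
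$$\mathrm{sgn}(d)=y^*,\qquad h(d)<1,\qquad u^Tx_d\ge1-\sigma^2>h(u)+M\epsilon .$$
By Lemma 5.2, $x_d\notin\mathrm{c.hull}(F(\epsilon))$. So if $k(D)$ is finite, Lemma 3.2 yields a chain of unit vectors $d_0=d^{(0)}\to\cdots\to d^{(k)}=d$ with $k\le k(D)$.

All members of the chain satisfy $1/2\le h(d^{(i)})<1+\sigma^2/2$. Put $y^{(i)}:=\rho\,d^{(i)}/h(d^{(i)})\in\Lambda$. Then
$$\|y^{(i)}\|^2>\frac{\rho^2}{(1+\sigma^2/2)^2},\qquad(y^{(i)})^Ty^{(i+1)}>\frac{\rho^2(1-\sigma^2)}{1+\sigma^2/2}.$$
Both right-hand sides are at least $\rho^2(1-2\sigma^2)\ge n-3/2$. By Lemma 5.1, each $\mathrm{sgn}(y^{(i)})$ is a solution. Two points of $[-1,1]^n$ whose signs differ in two coordinates have inner product at most $n-2$. So consecutive sign vectors are equal or adjacent, and they lead from $y^0$ to $y^*$ in at most $k$ steps. □

**Theorem 5.1** *For every fixed integer $A\ge b$, there are rational inputs in arbitrarily large dimension $n$ with the following properties.*

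*(i) The encoding length, $\nu_{\rm lip}$, $\nu_{\rm nl}$, $\mathrm{diam}(C_0)$, $1/\mathrm{diam}(F)$ and $1/\epsilon$ are at most $n^{O(A)}$.*

*(ii) Every $n^{-b}$-net terminates.*

*(iii) Every $n^{-A}$-separated $D$ has $k(D)\ge2^{\Omega(n)}$.*

**Proof.** We use the doubling construction of [6]. Start with one unconstrained variable. Suppose that the current solution graph is a path of length $L$ with an endpoint $y^*$. Add variables $f,g$, the clause $f\vee\neg g$, and the 3-clauses expressing $(f\wedge\neg g)\Rightarrow(y=y^*)$. The new graph consists of two copies of the path, joined through one new vertex. So it is a path of length $2L+2$.

After $j$ steps, there are $O(j)$ variables and $O(j^2)$ clauses, and the path has length at least $2^j$. Apply our construction with an endpoint as $y^0$ and with $\sigma:=n^{-A}$. Since $n=O(j)$, the result follows from (9) and Propositions 5.1 and 5.2. □

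By (i), the bound (1) is polynomial on these inputs. For large $n$, it can therefore hold for all nets of a given mesh only if that mesh is below $n^{-A}$, although $\delta_{\rm cr}\ge n^{-b}$.

Part (iii) covers the usual ways of building a net. The grid $\{z/\|z\|:z\in\mathbb Z^n,\ \|z\|_\infty=L\}$ is a $(\sqrt n/L)$-net, and it is $1/(nL^2)$-separated. A sample of $L$ independent uniform directions is $\sigma$-separated with probability at least $1-L^2\sigma^{n-1}$. So a suitable $A$ covers grids of any prescribed polynomial resolution and, with high probability, samples of any prescribed size $n^{O(n)}$.

**Theorem 5.2** *Fix an integer $A>b$. Given a rational input in which $C_0$ is a cube, it is PSPACE-hard to distinguish between the following cases.*

*(i) Every $n^{-b}$-net terminates, so that $\delta_{\rm cr}\ge n^{-b}$.*

*(ii) No $n^{-A}$-separated set terminates, so that $\delta_{\rm cr}\le n^{-A}$.*

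*This remains true if the input satisfies Theorem 5.1(i) and comes with a list of $O(n^2)$ points whose convex hull is $\mathrm{c.hull}(F)$.*

**Proof.** Gopalan et al. [6, Section 3.3] proved that it is PSPACE-complete to decide, for a 3-CNF formula $\varphi$, whether every two solutions are joined by a path in $G(\varphi)$. Our construction needs one known solution. So we form a 4-CNF formula $\psi$ in variables $(y,y',f,g)$ that expresses
$$f\vee\neg g,\qquad\neg f\Rightarrow\bigl(\varphi(y)\wedge\varphi(y')\bigr),\qquad(f\wedge\neg g)\Rightarrow(y=y').$$
The solutions with $f$ true form a connected set, which contains the all-true assignment $y^0$. The solutions with $f$ false form the Cartesian product of two copies of $G(\varphi)$. Such a solution is adjacent to one with $f$ true exactly when $y=y'$. It is therefore connected to $y^0$ exactly when $y$ and $y'$ lie in the same component of $G(\varphi)$.

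Thus $G(\psi)$ is connected if and only if every two solutions of $\varphi$ are joined by a path. Apply our construction with $\sigma:=n^{-A}$. Propositions 5.1 and 5.2 give cases (i) and (ii), respectively. The last assertion follows from (9) and Lemma 5.2. □

## 6 Conclusion

On a given input, the mesh that guarantees termination and the mesh that guarantees a polynomial number of iterations can differ by any prescribed power of the dimension. In between, well-separated nets can need a number of iterations that is almost linear in the number of directions. Theorem 2.1 shows that, given a margin, nothing substantially worse can happen. Semidefinite constraints do not remove this behavior, and the critical mesh cannot be approximated within a fixed power of $n$ in polynomial time unless $\mathrm P=\mathrm{PSPACE}$.

Some restriction such as separation is unavoidable in the lower bounds, because a $\delta$-net may also be fine enough for (1) to apply. For the same reason, our inputs must depend on the separation. We have treated only direction sets that stay fixed during a run, and our lower bounds do not extend to directions chosen adaptively.
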